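# Optimal Finite-Agent Nash Gaps for Strongly Convex Contractive Mean-Field Games with Discounted and Average Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a common policy can come to a Nash equilibrium in a mean-field game with $N$ agents and $S$ states. The setting is that of Anahtarci, Kariksiz and Saldi. The game is Lipschitz, strongly convex and contractive, all policies and deviations are stationary and local, and initial states are drawn independently from an invariant state-measure of the common policy. For fixed model constants, we first prove that the worst-case Nash gap of an $\varepsilon$-mean-field equilibrium policy has order $\min\{1,\varepsilon+S/N\}$. We then determine the worst-case gap of the best common policy, for $S\ge6$ and large $N$. For discounted cost its order is $\min\{1,(S+\log N)^2/N^2\}$. For average cost, under minorization, its order is $\min\{\ell^2/N^2,\sqrt\ell/N^{3/2},1/N\}$, where $\ell=\log(SN)$. The lower bounds come from explicit games, depending on $S$ and $N$, that have no symmetric equilibrium in this policy class, even with randomization. The matching upper bounds are existence results.

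## 1. Introduction

This paper is concerned with approximate Nash equilibria of discrete-time stochastic games in which many identical agents interact through the empirical distribution of their states. Mean-field theory (Huang et al., 2006; Lasry and Lions, 2007; Weintraub et al., 2008) produces such equilibria by solving an infinite-population problem and giving its solution to every agent.

Anahtarci, Kariksiz and Saldi (2023), cited below as AKS, carry out this program for finite state spaces and convex action sets, under strong convexity and a contraction condition. Their algorithm learns a stationary local policy within $\varepsilon$ of the mean-field equilibrium policy. For both cost criteria, they prove that it yields a $(\delta+O(\varepsilon))$-Nash equilibrium once $N$ exceeds an unspecified $N(\delta)$. Our aim is to find how far this conclusion can be improved, first for such policies and then for any policy that an algorithm could return.

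In the literature, asymptotic results are given by Saldi et al. (2018) for discounted cost, and by Więcek (2020) and Saldi (2020) for average cost. The closest quantitative work is Yardim et al. (2024). They prove an $O(N^{-1/2})$ gap for discounted stationary games with non-expansive population dynamics, and show that the mean-field policy can do worse under expansive dynamics. The order $N^{-1/2}$ also appears in Cecchin and Fischer (2020), Cohen and Zell (2024) and Yang (2026). Cohen and Huffman (2025) obtain weak errors of order $1/N$ for smooth interacting jump processes. Cirant et al. (2025) compare distributed and closed-loop equilibria of semi-monotone diffusion games. Yongacoglu et al. (2022) show that an agent with local information faces a partially observed control problem. We know of no earlier matching bounds for the best common stationary local policy.

Under the assumptions of AKS, we obtain the following worst-case orders, where $\ell=\log(SN)$. The second row holds for $S\ge6$ and $N$ larger than a constant.

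| Common policy | Discounted cost | Average cost |
|---|---|---|
| $\varepsilon$-mean-field policy (Theorem 3) | $\min\{1,\varepsilon+S/N\}$ | $\min\{1,\varepsilon+S/N\}$ |
| Best stationary local policy (Theorems 9, 11) | $\min\{1,(S+\log N)^2/N^2\}$ | $\min\{\ell^2/N^2,\ \sqrt\ell/N^{3/2},\ 1/N\}$ |

Thus $N(\delta)$ has order $S/\delta$. For fixed $S$, a correction depending on $N$ reduces the gap to $(\log N/N)^2$, and the logarithm cannot be removed. The two criteria separate when $S$ is large. For discounted cost, a small gap can be guaranteed only if $N$ is much larger than $S$. For average cost, a gap of $O(1/N)$ is attainable for every $S$.

The lower bounds rest on signalling. An agent's state can carry information about the population or about the time, and its earlier actions determine how much this information is diluted. This makes the cost non-convex in the policy, although each Bellman problem is strongly convex. Non-convexities of this kind go back to Witsenhausen (1968) and Radner and Stiglitz (1984). Wichardt (2008) shows that imperfect recall can destroy equilibrium existence.

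For the upper bounds, we average the $Q$-function over what the agent does not observe, as in Jaakkola et al. (1994), Piccione and Rubinstein (1997) and Fershtman and Pakes (2012). A fixed point of this procedure satisfies only first-order conditions. The main step is to bound the gain from an arbitrary deviation by the fourth power of the fluctuation scale.

Section 2 describes the model, and Section 3 treats the mean-field policy. Sections 4 and 5 contain the upper-bound and lower-bound arguments common to both criteria. Sections 6 and 7 give the optimal gaps for discounted and average cost. Section 8 concludes, and the appendix contains two auxiliary estimates.

**Notation.** $\mathcal P(\mathsf E)$ is the set of distributions on $\mathsf E$, and $\nu f$ is the mean of $f$ under $\nu$. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{span}(v)=\max v-\min v$. For $X=(x_1,\dots,x_N)$, we let $e(X)$ be its empirical distribution, and $X^x$ the vector with $x_1$ replaced by $x$. Lipschitz constants of functions of $X$ refer to the Hamming distance $d_H$. Note that $\|e(X)-e(Y)\|_1\le 2d_H(X,Y)/N$.

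## 2. Mean-field games and Nash gaps

A game has a state space $\mathsf X$ with $S$ elements, a compact convex Euclidean action set $\mathsf A$, a transition probability $p(\cdot|x,a,\mu)$, and a one-stage cost $c(x,a,\mu)$, where $\mu\in\mathcal P(\mathsf X)$. We let $\beta\in(0,1)$ denote discounted cost and $\beta=1$ denote average cost. Define
$$F(x,v,\mu,a)=c(x,a,\mu)+\beta\sum_y v(y)\,p(y|x,a,\mu).$$
Fix positive constants $c_{\bf m},L_1,K_1,K_F,\rho$ and $\tau\in(0,1)$, with $\tau=\beta$ if $\beta<1$. Put $B=c_{\bf m}/(1-\tau)$.

**Assumption 1.**

- (a) $0\le c\le c_{\bf m}$, and $c$ is $L_1$-Lipschitz for the metric $1_{\{x\ne\hat x\}}+\|a-\hat a\|+\|\mu-\hat\mu\|_1$.
- (b) $p$ is $K_1$-Lipschitz from the same metric to $\|\cdot\|_1$.
- (c) For $\|v\|_\infty,\|\hat v\|_\infty\le B$, the function $F$ is differentiable and $\rho$-strongly convex in $a$. Its gradient in $a$ satisfies
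$$\|\nabla F(x,v,\mu,a)-\nabla F(\hat x,\hat v,\hat\mu,a)\|\le K_F\big(1_{\{x\ne\hat x\}}+\|v-\hat v\|_\infty+\|\mu-\hat\mu\|_1\big).$$
- (d) If $\beta=1$, all the distributions $p(\cdot|x,a,\mu)$ dominate a common measure of mass $1-\tau$.

**Assumption 2.** We have $K_1<2/3$ and
$$\frac{3K_1}{2}\Big(1+\frac{K_F}{\rho}\Big)+\frac{K_1K_FL_1}{\rho(1-\tau)(1-\beta K_1/2)}<1.$$

These are the hypotheses of AKS, with $c_{\bf m}$ in the role of $\|c\|_\infty$. Their additional condition on the shape of $\mathsf A$ is not needed here, and it holds for the intervals in our examples.

We use two consequences of Assumption 1. Taking $v=0$ in (c) gives $\operatorname{diam}(\mathsf A)^2\le 8c_{\bf m}/\rho$. Also, subtracting $(\max v+\min v)/2$ from $v$ extends (c) to functions of span at most $2B$, with $\operatorname{span}(v-\hat v)$ in place of $\|v-\hat v\|_\infty$.

Throughout, $C$, $N_0$ and the constants implicit in $O(\cdot)$ and $\asymp$ depend only on $\beta,\tau,c_{\bf m},L_1,K_1,K_F,\rho$. In particular, they do not depend on $S$, $N$ or $\mathsf A$. The model constants are arbitrary subject to Assumption 2. Let $\mathcal G_S$ be the class of games with $S$ states that satisfy Assumption 1.

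A *policy* is a map $\pi:\mathsf X\to\mathcal P(\mathsf A)$. Its set of invariant state-measures is
$$\Lambda(\pi)=\Big\{\mu:\ \mu=\sum_x\mu(x)\int p(\cdot|x,a,\mu)\,\pi(da|x)\Big\}.$$
AKS (Sections 2, 3 and 6) prove that $\Lambda(\pi)\neq\emptyset$ and construct a mean-field equilibrium $(\pi_*,\mu_*)$ with the following properties. The policy $\pi_*$ is deterministic, $\mu_*\in\Lambda(\pi_*)$, and $\|\pi_*(x)-\pi_*(y)\|\le K_F/\rho$. Moreover, for some constant $j_*$ and some $v_*$ with $\|v_*\|_\infty\le B$,
$$v_*(x)+j_*=\min_aF(x,v_*,\mu_*,a)=F(x,v_*,\mu_*,\pi_*(x)).\tag{1}$$
An *$\varepsilon$-mean-field equilibrium policy* is a deterministic $\pi$ with $\max_x\|\pi(x)-\pi_*(x)\|\le\varepsilon$.

In the game with $N\ge2$ agents, write $X_t=(x_1(t),\dots,x_N(t))$ and $e_t=e(X_t)$. The initial states are i.i.d. with law $\eta_0$. Given $X_t$, the agents draw their actions independently and move independently according to $p(\cdot|x_i(t),a_i(t),e_t)$. For a sequence of random variables, put
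$$\langle f_t\rangle=(1-\beta)\sum_{t\ge0}\beta^t\,\mathbb Ef_t\quad(\beta<1),\qquad \langle f_t\rangle=\lim_{t\to\infty}\mathbb Ef_t\quad(\beta=1).$$
The limits we use exist because (d) gives a minorization for the chain $X_t$. If Agent 1 uses $\pi'$ and the others use $\pi$, its cost is
$$J(\pi',\pi)=\langle c(x_1(t),a_1(t),e_t)\rangle.$$
The normalization by $1-\beta$ affects only constants.

**Definition.** The *Nash gap* of $\pi$ and the *optimal Nash gap* are
$$\operatorname{gap}_N(\pi)=\inf_{\eta_0\in\Lambda(\pi)}\ \sup_{\pi'}\big[J(\pi,\pi)-J(\pi',\pi)\big],\qquad \mathsf G(S,N)=\sup_{\mathcal G_S}\ \inf_\pi\ \operatorname{gap}_N(\pi).$$

The policy class and the convention $\eta_0\in\Lambda(\pi)$ are those of the finite-agent theorems of AKS. In the arguments below, $\Lambda(\pi)$ is a singleton. Since $\operatorname{gap}_N\le c_{\bf m}$, we may assume $N\ge N_0$ when proving upper bounds.

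## 3. Nash gap of the mean-field equilibrium policy

By Assumption 2, we can fix $R>K_F/\rho$ such that
$$\theta:=K_1(1+R)/2,\qquad \kappa:=\theta+K_1<1.$$
Let $\Pi^\circ$ be the compact convex set of deterministic policies with $\|\pi(x)-\pi(y)\|\le R$ for all $x,y$.

**Lemma 1.** *Let $\pi\in\Pi^\circ$.*

*(a) The map $T_\pi\mu=\sum_x\mu(x)p(\cdot|x,\pi(x),\mu)$ is a $\kappa$-contraction. Hence $\Lambda(\pi)=\{\mu_\pi\}$.*

*(b) Two copies of the chain in which all agents use $\pi$, started at $X$ and $Y$, can be coupled so that*
$$\mathbb E\,d_H(X_t,Y_t)\le\kappa^td_H(X,Y),\qquad u_t:=\mathbb P(x_1(t)\ne y_1(t))\le\kappa^t\big(u_0+d_H(X,Y)/N\big).$$

*(c) Suppose Agents $2,\dots,N$ use $\pi$. For any policy of Agent 1 and any law of $X_0$, the $L^2$-norm $\delta_t$ of $\|e_t-\mu_\pi\|_1$ satisfies $\delta_t\le\delta_0+C\sqrt{S/N}$. If $X_0\sim\mu_\pi^{\otimes N}$, then $\delta_0\le\sqrt{S/N}$.*

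*Proof.* The total variation distance between $p(\cdot|x,\pi(x),\mu)$ and $p(\cdot|y,\pi(y),\nu)$ is at most $\theta1_{\{x\ne y\}}+K_1\|\mu-\nu\|_1/2$. For fixed $\mu$, the kernel therefore has Dobrushin coefficient at most $\theta$, and (a) follows.

For (b), couple each coordinate maximally. Coordinate $i$ then disagrees after one step with probability at most $\theta1_{\{x_i\ne y_i\}}+K_1d_H(X,Y)/N$. Both bounds follow by induction.

For (c), the conditional mean of $e_{t+1}$ is within $2/N$ of $T_\pi e_t$. By conditional independence and Cauchy–Schwarz, the squared $l_1$-distance of $e_{t+1}$ from that mean has expectation at most $S/N$. Thus $\delta_{t+1}\le\kappa\delta_t+3\sqrt{S/N}$. The same variance bound applies at time zero. ∎

Fix $\pi\in\Pi^\circ$ and a deviation $\pi'$, and let $\eta=\mu_\pi^{\otimes N}$. Let $P$ and $P'$ be the transition matrices of $X_t$ when Agent 1 uses $\pi$ and $\pi'$, respectively. Let $\Gamma$ and $\Gamma'$ be the corresponding occupation measures $X\mapsto\langle1_{\{X_t=X\}}\rangle$. For both criteria,
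$$\Gamma=(1-\beta)\eta+\beta\Gamma P,\qquad\Gamma'=(1-\beta)\eta+\beta\Gamma'P'.\tag{2}$$
Write $\mathbb E'$ for expectation over $X\sim\Gamma'$ and $a\sim\pi'(\cdot|x_1)$, and put $\Delta^2=\mathbb E'\|a-\pi(x_1)\|^2$. With $c_\pi(X)=c(x_1,\pi(x_1),e(X))$, define
$$V=\sum_{t\ge0}\beta^t(P^tc_\pi-\Gamma c_\pi),\qquad v_X(y)=\sum_YP(X,Y)V(Y^y),\qquad Q(X,a)=F(x_1,v_X,e(X),a).$$
For $\beta=1$, the series converges by Lemma 1(b).

**Lemma 2.** *For $N\ge N_0$, we have $\operatorname{span}(v_X)\le2B$, so that $Q(X,\cdot)$ is $\rho$-strongly convex. Moreover,*
$$\|\nabla Q(X,a)-\nabla Q(Y,a)\|\le K_F1_{\{x_1\ne y_1\}}+Cd_H(X,Y)/N,\tag{3}$$
$$J(\pi',\pi)-J(\pi,\pi)=\mathbb E'\big[Q(X,a)-Q(X,\pi(x_1))\big],\tag{4}$$
$$\tfrac12\|\Gamma'-\Gamma\|_1\le\sup_{f\ 1\text{-Lipschitz}}(\Gamma'f-\Gamma f)\le C\Delta.\tag{5}$$

*Proof.* The coupling gives
$$|V(X)-V(Y)|\le\sum_t\beta^t\big(c_{\bf m}u_t+2L_1\kappa^td_H(X,Y)/N\big).$$
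If $x_1=y_1$, this is at most $Cd_H(X,Y)/N$. One more step of the coupling yields $\|v_X-v_Y\|_\infty\le Cd_H(X,Y)/N$ for all $X,Y$.

Now let $X$ and $Y$ differ only in the first coordinate. For $\beta<1$, the bound $0\le c\le c_{\bf m}$ gives $|V(X)-V(Y)|\le B$. For $\beta=1$, minorization gives $u_{t+1}\le\tau u_t+K_1\kappa^t/N$, so $|V(X)-V(Y)|\le B+C/N\le2B$. This proves the span bound, and (3) follows from Assumption 1(c).

Identity (4) is the performance difference formula (Kakade and Langford, 2002). Indeed, $Q(X,\pi(x_1))=V(X)+J(\pi,\pi)$. Since $(1-\beta)\eta V=0$, equation (2) gives
$$\mathbb E'Q(X,a)=J(\pi',\pi)+\beta\Gamma'P'V=J(\pi',\pi)+\Gamma'V.$$

Finally, $(\Gamma'-\Gamma)f=\beta(\Gamma'-\Gamma)Pf+\beta\Gamma'(P'-P)f$. If $f$ is 1-Lipschitz, then $Pf$ is $\kappa$-Lipschitz and the last term is at most $K_1\Delta/2$. Taking suprema proves the second inequality in (5). The first holds because indicator functions are 1-Lipschitz. ∎

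We can now identify the sharp form of the finite-agent theorems of AKS.

**Theorem 3.** *Under Assumptions 1 and 2, for either criterion and all $S,N\ge2$ and $\varepsilon\ge0$, the supremum of $\operatorname{gap}_N(\pi)$ over games in $\mathcal G_S$ and their $\varepsilon$-mean-field equilibrium policies is $\asymp\min\{1,\varepsilon+S/N\}$.*

*Proof.* For the upper bound we may assume $2\varepsilon\le R-K_F/\rho$, so that $\pi\in\Pi^\circ$. Lemma 1(a) gives $\|\mu_\pi-\mu_*\|_1\le K_1\varepsilon/(1-\kappa)$. Put
$$\Upsilon(X)=\|e(X)-\mu_*\|_1+\varepsilon+\sqrt{S/N}.$$
By (1), the function $W(X)=V(X)-v_*(x_1)$ satisfies $W=U+\beta PW+\text{constant}$, where
$$U(X)=F(x_1,v_*,e(X),\pi(x_1))-F(x_1,v_*,\mu_*,\pi_*(x_1)),\qquad|U|\le C\Upsilon.$$
If $X$ and $Y$ differ only in the first coordinate, the coupling has $\mathbb P(X_t\ne Y_t)\le\kappa^t$. Cauchy–Schwarz and Lemma 1(c) give
$$|W(X)-W(Y)|\le\sum_t\kappa^{t/2}\big(\|U(X_t)\|_{L^2}+\|U(Y_t)\|_{L^2}\big)\le C\Upsilon(X).$$
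Averaging over one transition, we get $\operatorname{span}(v_X-v_*)\le C\Upsilon(X)$. Therefore
$$\|\nabla Q(X,a)-\nabla F(x_1,v_*,\mu_*,a)\|\le C\Upsilon(X).$$
Strong convexity of $Q$ and the first-order condition for (1) now imply
$$Q(X,a)-Q(X,\pi_*(x_1))\ge-C\Upsilon(X)\|a-\pi_*(x_1)\|+\tfrac\rho2\|a-\pi_*(x_1)\|^2\ge-C\Upsilon(X)^2.$$
Also, $Q(X,\pi(x_1))-Q(X,\pi_*(x_1))\le C\varepsilon$. By (4) and Lemma 1(c), the gap is at most $C(\varepsilon+S/N)$.

For the lower bound, let $p$ always equal the uniform distribution $\bar\mu$, and let $\mathsf A=[0,k]$. Both games below lie in $\mathcal G_S$ if $k$ is a small enough constant, and both have $\pi_*=0$.

If $c=\rho(a^2/2+ka)$, the constant policy $\min\{\varepsilon,k\}$ has gap at least $\rho k\min\{\varepsilon,k\}$.

If $c=\frac\rho2(a-\frac k2\|\mu-\bar\mu\|_1)^2$, the best constant deviation from $\pi_*$ gains $\frac{\rho k^2}8(\mathbb E\|e_0-\bar\mu\|_1)^2$. A centred binomial variable $Z$ of variance $s$ has $\mathbb EZ^4\le s+3s^2$, so Hölder's inequality gives $\mathbb E|Z|\ge s/\sqrt{1+3s}$. Hence $\mathbb E\|e_0-\bar\mu\|_1\ge\frac12(1+3N/S)^{-1/2}$, which completes the proof. ∎

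## 4. Finite-agent correction operator

In this section we replace $\pi_*$ by a fixed point of an operator that depends on $N$. Define the fluctuation scale $r>0$ by
$$r^2=\min\Big\{1,\frac{S+\log N}N\Big\}\quad(\beta<1),\qquad r^2=\min\Big\{1,\frac{\log(SN)}N\Big\}\quad(\beta=1).$$
Let $\gamma=(SN)^{-2}$. For $\pi\in\Pi^\circ$ and $x\in\mathsf X$, we use one of two probability measures on $\mathsf X^N$:

- *conditional weights*, $\omega_x(X)\propto(1_{\{x_1=x\}}+\gamma)\Gamma(X)$;
- *unconditional weights*, $\omega_x=\Gamma$.

For either choice, set
$$H_N\pi(x)=\operatorname*{arg\,min}_{a\in\mathsf A}\sum_X\omega_x(X)\,Q(X^x,a).$$

Suppose that $G$ is vector-valued, $C/N$-Lipschitz, and symmetric in coordinates $2,\dots,N$. The density of $\omega_x$ with respect to $\Gamma$ is at most $2/\gamma$. Hence Lemma 12 in the appendix gives
$$\|\omega_xG-\Gamma G\|\le Cr+C\gamma\le Cr.\tag{6}$$
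By (3), this applies to $G(X)=\nabla Q(X^x,a)$.

**Lemma 4.** *Let $N\ge N_0$. With unconditional weights, $H_N$ has a fixed point in $\Pi^\circ$. With conditional weights, the same holds whenever $r\le r_0$, for a constant $r_0>0$.*

*Proof.* The objects $\mu_\pi,\Gamma,V,Q$ and $\omega_x$ are continuous in $\pi$, and the minimizer is unique. Thus $H_N$ is continuous.

By (3) and (6), the gradients of the objectives at states $x$ and $y$ differ everywhere by at most $K_F+C/N$ for unconditional weights, and by at most $K_F+Cr$ for conditional weights. These bounds are at most $\rho R$ under our hypotheses. Strong convexity then gives $\|H_N\pi(x)-H_N\pi(y)\|\le R$, so Brouwer's theorem applies. ∎

Let $\pi$ be such a fixed point, and define
$$\zeta_x(X)=\nabla Q(X^x,\pi(x))-\sum_Y\omega_x(Y)\nabla Q(Y^x,\pi(x)).$$
Each $\zeta_x$ is $C/N$-Lipschitz and has $\omega_x$-mean zero, so it is bounded by $C$. By Lemma 12, (6) and a union bound over $x$, there is a set $\mathcal E\subset\mathsf X^N$ such that
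$$\max_x\|\zeta_x\|\le Cr\ \text{ on }\mathcal E,\qquad\Gamma'(\mathcal E^c)\le N^{-2}\ \text{ for every }\pi',\text{ including }\pi'=\pi.$$
Given $\pi'$, put
$$\bar\zeta(x)=\sum_{X\in\mathcal E:\,x_1=x}\Gamma'(X)\zeta_x(X).$$

**Lemma 5.** *For either choice of weights and every $\pi'$,*
$$J(\pi,\pi)-J(\pi',\pi)\le Cr\sum_x\|\bar\zeta(x)\|-\frac\rho4\Delta^2+\frac C{N^2}.$$

*Proof.* Strong convexity and the first-order condition for $H_N\pi=\pi$ give
$$Q(X,a)-Q(X,\pi(x_1))\ge\zeta_{x_1}(X)\cdot(a-\pi(x_1))+\tfrac\rho2\|a-\pi(x_1)\|^2.$$
Let $q_x=\Gamma'(x_1=x)$ and $\Delta_x^2=\int\|a-\pi(x)\|^2\pi'(da|x)$, so that $\Delta^2=\sum_xq_x\Delta_x^2$. Given $x_1$, the action is independent of $X$. Hence (4) bounds the gain by
$$\sum_x\|\bar\zeta(x)\|\Delta_x-\tfrac\rho2\Delta^2+CN^{-2}.$$
Since $\|\bar\zeta(x)\|\le Crq_x$, the terms with $q_x=0$ vanish. The others satisfy
$$\|\bar\zeta(x)\|\Delta_x\le\frac\rho4q_x\Delta_x^2+\frac{\|\bar\zeta(x)\|^2}{\rho q_x}\le\frac\rho4q_x\Delta_x^2+Cr\|\bar\zeta(x)\|.\qquad∎$$

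**Proposition 6.** *For either criterion, $\mathsf G(S,N)\le Cr^4$.*

*Proof.* We may assume $r\le r_0$. Take a fixed point for conditional weights. Then $\sum_{X:x_1=x}\Gamma(X)\zeta_x(X)=-\gamma\,\Gamma\zeta_x$. Using (5), we obtain
$$\sum_x\|\bar\zeta(x)\|\le Cr\|\Gamma'-\Gamma\|_1+C\,\Gamma(\mathcal E^c)+CS\gamma\le Cr\Delta+CN^{-2}.$$
By Lemma 5, every deviation gains at most $Cr^2\Delta-\rho\Delta^2/4+CN^{-2}\le Cr^4$. ∎

## 5. Games without symmetric equilibria

The remaining lower bounds all use one construction. Fix a small constant $k\le1/100$, and let
$$\mathsf A=[0,k],\qquad\mathsf X=\mathsf Z\cup\mathsf W\cup\{\mathsf u,\mathsf g,\mathsf o\},\qquad\mathsf Z=\{1,\dots,n\}\times\{\pm1\},$$
where $\mathsf W$ is a finite set. The states in $\mathsf Z$ generate fluctuations, which an agent in $\mathsf W$ tries to predict. The action at $\mathsf u$ controls an uninformative inflow to $\mathsf W$. The state $\mathsf g$ records the population's action at $\mathsf u$, and $\mathsf o$ receives the remaining probability.

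Put $D_j(\mu)=\mu(j,1)-\mu(j,-1)$. Let $0<m\le k/4$. For $w\in\mathsf W$, let $h_w\ge0$ and $\phi_w$ be functions of $(D_1,\dots,D_n)$ such that
$$\begin{gathered}m\sum_wh_w\le k,\qquad m\sum_w|h_w(\mu)-h_w(\nu)|\le k\|\mu-\nu\|_1,\\ |\phi_w|\le k,\qquad|\phi_w(\mu)-\phi_w(\nu)|\le k\|\mu-\nu\|_1.\end{gathered}\tag{7}$$
For $z\in\mathsf Z$ and $w\in\mathsf W$, the transition probabilities are
$$\begin{aligned}p(z|x,a,\mu)&=k\mu(z)+\frac{1/2-k\mu(\mathsf Z)}{2n},\qquad p(\mathsf u|x,a,\mu)=\frac14,\qquad p(\mathsf g|x,a,\mu)=ka1_{\{x=\mathsf u\}},\\ p(w|x,a,\mu)&=mh_w(\mu)+\frac k{|\mathsf W|}1_{\{x=\mathsf u\}}\big[ka+4(m-\mu(\mathsf g))_+\big].\end{aligned}$$
Let $\chi(a)=k\int_0^a\min\{1,(s/m-1)_+\}\,ds$. This function is convex and differentiable. It vanishes on $[0,m]$ and is at least $ka/2$ for $a\ge4m$. For a number $\vartheta\in[0,k]$ chosen below, the cost is
$$c(x,a,\mu)=\rho\Big[k+\frac{a^2}2+1_{\{x=\mathsf u\}}(\chi(a)-\vartheta a)-\sum_w1_{\{x=w\}}\,a\,\phi_w(\mu)\Big].$$

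Since $p$ is affine in $a$, the function $F$ is $\rho$-strongly convex. The cost is non-negative. Its supremum and all the Lipschitz constants in Assumption 1 are $O(k)$, and the pointwise infimum of $p$ has mass $1-O(k)$. We fix $k$ so small that Assumption 1 holds, uniformly in the other parameters. To reach any larger $S$, we add copies of $\mathsf o$ that are never entered.

Let $\pi$ be any policy, possibly randomized, and let $\bar a$ be its mean action at $\mathsf u$. Solving the invariance equation shows that $\Lambda(\pi)$ has a single element:
$$\eta_0(z)=\frac1{4n},\quad\eta_0(\mathsf u)=\frac14,\quad\eta_0(\mathsf g)=\frac{k\bar a}4,\quad\eta_0(w)=mh_w(\eta_0)+\frac k{|\mathsf W|}\max\Big\{m,\frac{k\bar a}4\Big\}.\tag{8}$$
The restriction of $e_t$ to $\mathsf Z$ is therefore a Markov chain whose law depends only on $k,n,N$. Moreover, after merging $\mathsf W$ with $\mathsf o$, the law of $(X_t)$ is invariant under exchanging $(j,1)$ with $(j,-1)$, for each $j$.

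Let $\bar\phi=|\mathsf W|^{-1}\sum_w\phi_w$, and define
$$M_0=k+\beta\Big\langle\sum_wh_w(e_t)\Big\rangle,\qquad b_0=\frac1{M_0}\Big[(1-\beta)k\,\mathbb E\bar\phi(e_0)+\beta\Big\langle\sum_wh_w(e_t)\phi_w(e_{t+1})\Big\rangle\Big].$$
These numbers do not depend on $m$, $\vartheta$ or the policies. We choose $\vartheta=\beta k^2b_0^2/2$.

**Proposition 7.** *For each constant $C_0$ there is a constant $C_1\ge1$ with the following property. Suppose that (7) holds and:*

- *(i) if $\beta<1$, each $h_w$ vanishes when $D_1=\dots=D_n=0$;*
- *(ii) the pairs $(h_w,\phi_w)$ are obtained from one another by changing signs of the $D_j$;*
- *(iii) $\langle\sum_wh_w(e_t)\rangle\le1$ and $\langle\bar\phi(e_{t+1})\rangle=0$;*
- *(iv) $0<b_0\le k/2$ and $\sup_t\|\bar\phi(e_t)\|_{L^2}\le C_0b_0$;*
- *(v) $C_1/N\le m\le b_0^2/C_1$.*

*Then every policy $\pi$ satisfies $\operatorname{gap}_N(\pi)\ge mb_0^2/C_1$.*

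*Proof.* In this proof, implicit constants may depend on $C_0$ but not on $C_1$. Fix $\pi$, with mean action $\bar a$ at $\mathsf u$.

*Step 1: reduction to one variable.* The policy of Agent 1 affects the state process only through its mean action $a$ at $\mathsf u$. Put
$$M(a)=\sum_w\langle1_{\{x_1(t)=w\}}\rangle,\qquad\Phi(a)=\sum_w\langle1_{\{x_1(t)=w\}}\phi_w(e_t)\rangle.$$
By (ii) and the sign symmetry, the terms within each sum are equal. By Jensen's inequality, the least cost among policies with mean action $a$ at $\mathsf u$ is $\rho(k+\mathcal J(a))$, where
$$\mathcal J(a)=\frac14\Big(\frac{a^2}2+\chi(a)-\vartheta a\Big)+\min_{b\in[0,k]}\Big(\frac{M(a)}2b^2-\Phi(a)b\Big).\tag{9}$$
Consequently, $\operatorname{gap}_N(\pi)\ge\rho(\mathcal J(\bar a)-\mathcal J(a))$ for every $a$.

Let $\tilde\phi_{w,t}=\mathbb E[\phi_w(e(X_{t+1}^{\mathsf o}))\mid X_t]$, and let $\tilde\phi_t$ be its average over $w$. Put
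$$\Theta_t=k1_{\{x_1(t)=\mathsf u\}}\big[ka+4(m-e_t(\mathsf g))_+\big].$$
Separating time zero and conditioning on the previous step gives
$$\begin{aligned}M(a)&=(1-\beta)\eta_0(\mathsf W)+\beta\Big\langle m\sum_wh_w(e_t)+\Theta_t\Big\rangle,\\ \Phi(a)&=(1-\beta)\eta_0(\mathsf W)\,\mathbb E\bar\phi(e(X_0^{\mathsf o}))+\beta\Big\langle m\sum_wh_w(e_t)\tilde\phi_{w,t}+\Theta_t\tilde\phi_t\Big\rangle.\end{aligned}\tag{10}$$

*Step 2: the case $\bar a>4m$.* When $x_1(t)=\mathsf u$, only the other agents contribute to $e_t(\mathsf g)$. The joint law of their visits to $\mathsf g$ and of all visits to $\mathsf Z\cup\{\mathsf u\}$ does not depend on $a$. Hence $M$ and $\Phi$ are affine in $a$, with slopes of magnitude at most $k^2/4$ and $k^3/4$. The minimum in (9) is thus $k^4$-Lipschitz in $a$. Since $\vartheta\le k^4$,
$$\mathcal J(\bar a)-\mathcal J(0)\ge(k/8-2k^4)\bar a\ge km/4\ge mb_0^2.$$

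*Step 3: estimates for $a,\bar a\le4m$.* Let $\xi=(Nm)^{-1/2}$, which is at most $C_1^{-1/2}$. At each time, the events $\{x_i(t)=\mathsf g\}$, $i\ge2$, are independent, each with probability $k\bar a/4\le m$. Thus $\|e_t(\mathsf g)-k\bar a/4\|_{L^2}\le2m\xi$, and
$$\big\|\Theta_t-k1_{\{x_1(t)=\mathsf u\}}\big(4m+k(a-\bar a)\big)\big\|_{L^2}=O(m\xi).$$

Replacing the first coordinate by $\mathsf o$ changes $\phi_w$ by $O(1/N)$. Since $1/N\le b_0\xi$ by (v), condition (iv) gives $\|\tilde\phi_t\|_{L^2}=O(b_0)$.

Changing $x_1(t)$ changes each other agent's transition law by $O(1/N)$, and so changes $\tilde\phi_t$ by $O(1/N)$. Also, the event $\{x_1(t)=\mathsf u\}$ has probability $1/4$ and is independent of $(x_i(t))_{i\ge2}$. Therefore, by (iii),
$$\langle1_{\{x_1(t)=\mathsf u\}}\tilde\phi_t\rangle=\tfrac14\langle\bar\phi(e_{t+1})\rangle+O(1/N)=O(1/N).$$
Finally, (8) and (i) give $(1-\beta)\eta_0(\mathsf W)=(1-\beta)km$. Substituting in (10), with $s=\beta k^2(a-\bar a)/4$, we obtain
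$$M(a)=mM_0+s+O(m\xi),\qquad\Phi(a)=mM_0b_0+O(mb_0\xi).$$

*Step 4: a profitable deviation for $\bar a\le4m$.* We have $k\le M_0\le2$ and $|s|\le k^2m$. If $C_1$ is large, then $\Phi/M\in[0,2b_0]\subset[0,k]$, so the minimum in (9) equals
$$-\frac{\Phi^2}{2M}=-\frac{b_0^2}2\Big(mM_0-s+\frac{s^2}{mM_0+s}\Big)+O(mb_0^2\xi).$$
Our choice of $\vartheta$ cancels the term linear in $s$. Hence
$$\mathcal J(\bar a)-\mathcal J(a)=\frac{\bar a^2-a^2}8+\frac{\chi(\bar a)-\chi(a)}4+\frac{b_0^2s^2}{2(mM_0+s)}+O(mb_0^2\xi).$$
Choose $a=m$ if $\bar a\le m/2$, and $a=0$ otherwise. The first two terms sum to at least $-m^2/8\ge-mb_0^2/(8C_1)$. Since $|a-\bar a|\ge m/2$, the third term is at least $\beta^2k^4mb_0^2/384$. Taking $C_1$ large completes the proof. ∎

In the first application, entering $\mathsf W$ signals a moderate deviation of the population.

**Corollary 8.** *For either criterion, $S\ge6$ and $N\ge N_0$, we have $\mathsf G(S,N)\ge C^{-1}(\log N/N)^2$.*

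*Proof.* Take $n=|\mathsf W|=1$, which uses six states. Write $D=D_1$ and $\varrho=\frac14\sqrt{\log N/N}$, and set
$$\phi=kD,\qquad h=\frac{(D-\varrho)_+}{\langle(D(e_t)-\varrho)_+\rangle}.$$

We first bound the denominator. By symmetry, $D(e_{t-1})\ge0$ with probability at least $1/2$. Given such an $X_{t-1}$, the variable $ND(e_t)$ stochastically dominates $\mathrm{Bin}(2N,\frac12)-N$. At time zero it has exactly this law. Stirling's formula gives
$$4^{-N}\binom{2N}{N+j}\sim\frac{e^{-j^2/N}}{\sqrt{\pi N}}\qquad\text{uniformly for }|j|\le\sqrt{N\log N}.$$
Summing over $2\varrho N\le j\le2\varrho N+\sqrt N$ shows that $\mathbb P(D(e_t)\ge2\varrho)\ge N^{-1/4-o(1)}$, uniformly in $t$. The denominator is therefore at least $N^{-4/5}$ for large $N$. It follows that (7) holds for all $m\le\log N/N$.

Conditions (i)–(iii) hold by construction and symmetry. By Lemma 13 in the appendix,
$$b_0=\frac{\beta k^2\langle h(e_t)D(e_t)\rangle}{k+\beta}\in\Big[\frac{\beta k^2\varrho}2,\ k^2\Big],\qquad\|\phi(e_t)\|_{L^2}\le\frac{3k}{\sqrt N}.$$
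Thus (iv) holds with a constant $C_0$. The choice $m=(\beta k^2\varrho/2)^2/C_1$ satisfies (v) for large $N$, and Proposition 7 applies. ∎

## 6. Optimal Nash Gap for Discounted-cost

For discounted cost, the state can also carry information about time. Agents are independent initially and become correlated afterwards. With many states, a Lipschitz statistic can detect this change.

**Theorem 9.** *Under Assumptions 1 and 2, for $\beta<1$, $S\ge6$ and $N\ge N_0$,*
$$\mathsf G(S,N)\asymp\min\Big\{1,\Big(\frac{S+\log N}N\Big)^2\Big\}.$$

*Proof.* The upper bound is Proposition 6. If $S\le\log N$, the lower bound is Corollary 8.

Suppose $S>\log N$. Let $n=\min\{\lfloor(S-4)/2\rfloor,\lfloor\epsilon_0N\rfloor\}$, where $\epsilon_0$ is a small constant. With $\psi$ as in Lemma 13, take
$$|\mathsf W|=1,\qquad h=0,\qquad\phi=k\big(\langle\psi(e_{t+1})\rangle-\psi\big).$$
This uses $2n+4\le S$ states and satisfies (7) and (i)–(iii). Lemma 13 gives
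$$b_0=(1-\beta)\mathbb E\phi(e_0)\asymp\sqrt{n/N},\qquad\|\phi\|_\infty\le C\sqrt{n/N}.$$
Hence (iv) holds if $\epsilon_0$ is small enough. Since $n\to\infty$ as $N\to\infty$, uniformly over $S>\log N$, the choice $m=b_0^2/C_1$ satisfies (v) for large $N$. By Proposition 7, every policy has gap at least $C^{-1}(n/N)^2$. Finally, $n\asymp\min\{S,N\}$. ∎

## 7. Optimal Nash Gap for Average-cost

For average cost, the initial transient has no effect. The next lemma bounds the remaining dependence between an agent's state and the population, uniformly in $S$. Its idea is borrowed from adaptive data analysis, where stability in total variation prevents overfitting (Bassily et al., 2016).

**Lemma 10.** *Let $\beta=1$, $N\ge N_0$ and $\pi\in\Pi^\circ$. For every $\pi'$ and every family $(f_x)_{x\in\mathsf X}$ of $1/N$-Lipschitz real functions,*
$$\sum_x\big|\operatorname{Cov}_{\Gamma'}(1_{\{x_1=x\}},f_x)\big|\le C/N.$$

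*Proof.* Start two copies of the chain $P'$ from vectors that differ only in coordinate $i$, and couple each coordinate maximally. Define
$$u^i_{l+1}=\tau u^i_l+K_1n^i_l/N,\qquad n^i_{l+1}=\kappa n^i_l+K_1u^i_l,\qquad u^i_0=1-n^i_0=1_{\{i=1\}}.$$
By minorization and the proof of Lemma 1, $u_l^i$ bounds the probability that the first coordinates disagree after $l$ steps. Likewise, $n_l^i$ bounds the expected number of other disagreements. Summing the recursions shows that, for large $N$,
$$\sum_ln_l^i\le C,\qquad\sum_lu_l^i\le C\big(1_{\{i=1\}}+1/N\big).$$

Fix $t$, and reveal the variables $x_i(s)$, $s\le t$, in lexicographic order of $(s,i)$. Consider the Doob martingales of $1_{\{x_1(t)=x\}}$ and of $f_x(X_t)$. The coordinates of $X_s$ are independent given the past. Hence the increment at step $(s,i)$ is an average of differences between chains that differ at time $s$ only in coordinate $i$.

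For the first family, the absolute increments sum over $x$ to at most $2u^i_{t-s}$. For the second family, each increment has magnitude at most $(u^i_{t-s}+n^i_{t-s})/N\le C/N$. Orthogonality of martingale increments gives
$$\sum_x\big|\operatorname{Cov}(1_{\{x_1(t)=x\}},f_x(X_t))\big|\le\frac CN\sum_{i=1}^N\sum_lu_l^i\le\frac CN.$$
Now let $t\to\infty$. ∎

**Theorem 11.** *Under Assumptions 1 and 2, for $\beta=1$, $S\ge6$, $N\ge N_0$ and $\ell=\log(SN)$,*
$$\mathsf G(S,N)\asymp\min\Big\{\frac{\ell^2}{N^2},\ \frac{\sqrt\ell}{N^{3/2}},\ \frac1N\Big\}.$$

*Proof.* The right side equals $\min\{r^4,r/N\}$. In view of Proposition 6, the upper bound requires only a policy with gap at most $Cr/N$.

Take a fixed point of $H_N$ with unconditional weights. For a deviation $\pi'$, choose unit vectors $\alpha_x$ with $\alpha_x\cdot\bar\zeta(x)=\|\bar\zeta(x)\|$, and put $f_x=\alpha_x\cdot\zeta_x$. These functions are $C/N$-Lipschitz and have $\Gamma f_x=0$. Thus $|\Gamma'f_x|\le C/N$ by (5). Lemma 10 gives
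$$\sum_x\|\bar\zeta(x)\|\le\sum_x\operatorname{Cov}_{\Gamma'}(1_{\{x_1=x\}},f_x)+\max_x|\Gamma'f_x|+\frac C{N^2}\le\frac CN.$$
Lemma 5 now bounds the gap by $Cr/N$.

If $S\le N$, the lower bound is Corollary 8. Otherwise, let $n=\min\{\lfloor\frac12\log_2S\rfloor,\lfloor\epsilon_0N\rfloor\}$ for a small constant $\epsilon_0$, and let $\sigma=(2nN)^{-1/2}$. Write $[s]$ for the projection of $s$ onto $[-1,1]$, and take
$$\mathsf W=\{\pm1\}^n,\qquad h_w=\prod_{j=1}^n\frac{1+w_j[D_j/\sigma]}2,\qquad\phi_w=k\sum_jw_jD_j.$$
This uses $2^n+2n+3\le S$ states for large $N$.

The vector $(h_w)$ is a product distribution, so it is $\sigma^{-1}$-Lipschitz in $l_1$. Hence (7) holds whenever $m\le k\sigma$. Also $\sum_wh_w=1$ and $\bar\phi=0$, and (i)–(iii) hold. By Lemma 13,
$$b_0=\frac{k^2}{1+k}\Big\langle\sum_jD_j(e_t)\,[D_j(e_t)/\sigma]\Big\rangle.$$
Since $2\psi\le\sum_jD_j[D_j/\sigma]\le\sum_j|D_j|$, the same lemma gives $b_0\asymp\sqrt{n/N}$.

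Take $C_0=1$ and $m=\min\{k\sigma,b_0^2/C_1\}$. We have $Nk\sigma\ge k(2\epsilon_0)^{-1/2}$ and $Nb_0^2\asymp n\to\infty$. Thus (iv) and (v) hold if $\epsilon_0$ is small and $N$ is large. By Proposition 7, every policy has gap at least
$$C^{-1}\min\{n^2/N^2,\ \sqrt n/N^{3/2}\}.$$
The result follows because $n\asymp\min\{\ell,N\}$. ∎

## 8. Conclusion

Under the hypotheses of AKS, we have determined, up to constants, the worst-case Nash gaps of the mean-field policy and of the best common stationary local policy. The lower bounds hold with full knowledge of the model, so they apply to every learning algorithm that returns such a policy.

Two questions are left open. The policies attaining the optimal gaps come from Brouwer's theorem, and we give no learning algorithm for them. Also, the lower bounds do not cover profiles that assign different policies to different agents.

## Appendix

We use two standard facts (Boucheron et al., 2013, Chapters 3 and 6). Suppose $Z$ is a function of $N$ independent variables that changes by at most $b$ when one variable changes. If $Z$ is real, then $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2Nb^2/8}$. If $Z$ is Euclidean-valued, the Efron–Stein inequality gives $\mathbb E\|Z-\mathbb EZ\|^2\le Nb^2/2$.

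The first lemma adapts the usual concentration argument for contracting chains (Djellout et al., 2004) to the presence of a deviating agent.

**Lemma 12.** *Let $\pi\in\Pi^\circ$. Let $G$ be Euclidean-valued, $1/N$-Lipschitz, and symmetric in coordinates $2,\dots,N$. Then, for every $\pi'$,*
$$\Gamma'\big(\|G-\Gamma G\|>Cr\big)\le(SN)^{-4}.$$

*Proof.* Put $f=\|G-\Gamma G\|$. Since $f\le1$, we may assume $r<1$. Run the chain $P'$ from $\eta$, and write $f(X_t)-\eta P^tf=\sum_{s=0}^tZ_s$, where
$$Z_0=P^tf(X_0)-\eta P^tf,\qquad Z_s=P^{t-s}f(X_s)-P^{t-s+1}f(X_{s-1}).$$
Given the past, $Z_s$ has bounded differences $\kappa^{t-s}/N$ by Lemma 1(b). Its conditional mean is at most $\kappa^{t-s}/N$, because $P$ and $P'$ differ in only one coordinate. Iterating the exponential bound and applying Markov's inequality gives
$$\mathbb P\Big(f(X_t)>\eta P^tf+C\sqrt{\log(SN)/N}\Big)\le(SN)^{-4}.\tag{11}$$

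For $\beta<1$, permuting coordinates $2,\dots,N$ shows that
$$\|G(X)-G(Y)\|\le\tfrac12\|e(X)-e(Y)\|_1+2/N.$$
Lemma 1(c) then gives $\eta P^tf\le C\sqrt{S/N}$ for all $t$. Averaging (11) over time proves the claim.

For $\beta=1$, apply the same decomposition to $G$ under the chain $P$. Its terms are martingale differences, so Efron–Stein gives $\mathbb E\|G(X_t)-\mathbb EG(X_t)\|^2\le C/N$. Hence $\eta P^tf\to\Gamma f\le C/\sqrt N$. Letting $t\to\infty$ in (11) proves the claim. ∎

The second lemma concerns the games of Section 5. For $n\le N$, put $\sigma=(2nN)^{-1/2}$, $T=18/k$, and
$$\psi(\mu)=\frac1{2T\sigma}\sum_{j=1}^n\min\{D_j(\mu)^2,T^2\sigma^2\}.$$
This function is 1-Lipschitz in $l_1$ and satisfies $0\le\psi\le\min\{1/2,Tn\sigma/2\}$. Note that $n\sigma=\sqrt{n/(2N)}$.

**Lemma 13.** *We have $\mathbb E[D_j(e_{t+1})\mid X_t]=kD_j(e_t)$ and $\|D_j(e_t)\|_{L^4}\le3\sigma$. Moreover,*
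$$\mathbb E\psi(e_0)\le\frac{n\sigma}{2T},\qquad\mathbb E\psi(e_t)\ge\Big(1+\frac{k^2}4\Big)\frac{n\sigma}{2T}\quad(t\ge1).$$

*Proof.* Fix $j$ and write $d_t=D_j(e_t)$. Let $q_t$ be the conditional probability, given $X_t$, that a given agent moves to $\{(j,1),(j,-1)\}$. Given $X_t$, the variable $Nd_{t+1}$ is a sum of $N$ independent variables in $\{0,\pm1\}$, each with mean $kd_t$ and second moment $q_t$. By symmetry in $j$, $\mathbb Eq_t=1/(2n)$. Therefore
$$\mathbb Ed_0^2=\sigma^2,\qquad\mathbb Ed_{t+1}^2=\sigma^2+k^2(1-1/N)\,\mathbb Ed_t^2\ge(1+k^2/2)\sigma^2.$$

The transition formula gives $\|q_0\|_{L^2}\le1/n$ and $\|q_{t+1}\|_{L^2}\le k(\|q_t\|_{L^2}+\sigma)+1/(2n)$. Since $\sigma\le1/n$, induction yields $\|q_t\|_{L^2}\le1/n$. Hence
$$\mathbb E(d_{t+1}-kd_t)^4\le N^{-4}\,\mathbb E(4Nq_t+3N^2q_t^2)\le20\sigma^4,$$
and likewise $\mathbb Ed_0^4\le20\sigma^4$. Minkowski's inequality gives $\|d_t\|_{L^4}\le20^{1/4}\sigma/(1-k)\le3\sigma$.

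Finally,
$$d_t^2\ge\min\{d_t^2,T^2\sigma^2\}\ge d_t^2-d_t^4/(T\sigma)^2.$$
Taking expectations and using $81/T^2=k^2/4$ proves the bounds on $\psi$. ∎
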